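# Backup Control Barrier Functions with Memory: An Exponential Lower Bound for Ball Families under Bounded Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A backup control barrier function (bCBF) certifies a state by predicting that a backup controller takes it safely into an invariant terminal set. Uzun and Daş shorten this prediction by enlarging the terminal set with chains of stored balls, called ball families, and they leave the required number of balls open. In this paper, we prove a lower bound for second-order systems with bounded acceleration. Certifying a box of positions and velocities with braking time $L$, using the horizon $T$, takes a number of balls exponential in $L-T$, even without obstacles. The bound holds for every backup controller whose closed loop has a bounded, uniformly continuous Jacobian, and for every metric given by a Lyapunov matrix of its linearization. For the double integrator and suitably placed fast-moving boxes, we determine the exponent exactly. On the same instances, polynomially many balls suffice if a link may end in a union of stored balls instead of a single one.

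## I. Introduction

A safety filter must keep a system inside its constraints using only the inputs that the actuators can deliver. Control barrier functions [2] reduce this task to a quadratic program, and bCBFs [3], [4] keep that program feasible by predicting the motion under a backup controller. With bounded inputs, a fast system takes a long time to stop, so the prediction must be long.

Uzun and Daş [1] trade prediction for memory. They store balls of a fixed quadratic norm along backup trajectories, each of which is carried into one successor. The union of these balls and the backup set is invariant and serves as the terminal set. Their construction may use a number of balls exponential in the duration of the trajectory [1, Thm. 2], and they list bounds on the family size as future work. This leaves open whether a better placement of the balls, or a better backup controller, avoids the exponential.

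Exponential growth of ball enclosures along a given trajectory is the classical wrapping effect [5], [6], whose rate is the logarithmic norm [7], [8]. It does not settle the question, since feedback can change the logarithmic norm along any unsaturated trajectory. Controller-independent lower bounds are known for invariance and recurrence entropy [9], [10]. We borrow their use of Liouville's formula, although their divergence bounds vanish for the double integrator. Exponential sample bounds in reachability [11] reflect possible expansion of the flow, whereas our extremal example has polynomial sensitivity. We also use the observation, central to control contraction metrics [12], that feedback cannot alter contraction orthogonal to the actuated directions. Composition of funnels goes back to [13], composition into unions appears in [14], and unions of balls that are recurrent rather than invariant are studied in [15]. We know of no earlier lower bound on the size of ball families.

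In this paper, we show that the exponential is forced by bounded acceleration. Our contributions are the following.

1. For second-order systems, regular backup controllers and Lyapunov metrics, we prove an exponential lower bound with an explicit rate. Measured by the braking time of a certified box, $N$ balls replace only $O(\log N)$ units of prediction time.
2. For the double integrator, we construct controllers, boxes and ball families that attain this rate.
3. We show that relaxing one condition in the certificate keeps its safety guarantee and makes the memory polynomial on the same instances.

Section II recalls ball families. Section III states the lower bound, Section IV shows that it is attained, and Section V relaxes the certificate. Section VI discusses the quadrotor of [1], and Section VII concludes.

## II. Preliminaries

*Notation:* We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$ and set $n=2d$. A fixed $n\times n$ matrix $\mathbf P\succ0$ defines the inner product $\langle x,y\rangle=x^\top\mathbf Py$, the norm $\|\cdot\|$ and the closed balls $B(c,r)$. The logarithmic norm of a matrix is $\mu(J)=\max_{\|u\|=1}\langle u,Ju\rangle$, and $\mu^+=\max\{\mu,0\}$.

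### A. Systems with Bounded Acceleration

The state is $x=(q,v)\in\mathbb R^d\times\mathbb R^d$, and the closed loop under the backup controller is

$$\dot x=f(x)=(v,a(x)),\qquad |a(x)|\le1. \tag{1}$$

Any other bound on $a$ reduces to this one by rescaling the state. We call the controller *regular* if $f$ is $C^1$, $\|Df\|\le\Lambda$ for some $\Lambda\ge1$, and $Df$ is uniformly continuous. Bounded first and second derivatives suffice.

Let $\varphi$ be the flow of (1), and let $\mathbf A(q,v)=(v,0)$. Variation of constants gives, for $t\ge0$,

$$e^{-\mathbf At}\varphi(t,x)-x\in Z_t\triangleq\{(q,v):|q|\le t^2/2,\ |v|\le t\}. \tag{2}$$

The *box with braking time* $L$ and center $(q_0,v_0)$ is $D_L\triangleq(q_0,v_0)+Z_L$.

### B. Ball Families

The following notions are from [1]. Let $\mathcal C_S$ be the safe set. A *base set* is a nonempty compact set $S_0=\{b_0\ge0\}\subseteq\mathcal C_S$. Here $b_0$ is $C^1$ and positive exactly on $\operatorname{int}S_0$, and $\nabla b_0\,f\ge-\lambda_0|b_0|$ wherever $|b_0|<\varepsilon_0$, for some $\lambda_0\ge0$ and $\varepsilon_0>0$. A base set is forward invariant. We fix $R_0$ with $S_0\subseteq B(0,R_0)$.

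A *family* consists of $N$ stored balls $S_i=B(c_i,R_i)$, $R_i>0$, with ball functions $\beta_i(x)=(R_i^2-\|x-c_i\|^2)/R_i$. They are grouped into lists of at least two balls, called *links*, and the links are ordered by age. The last ball of a link is its *dock*, whose successor $S_{p(i)}$ is $S_0$ or a ball of an older link. Every other ball is a *flow step*, with a duration $\vartheta_i>0$ and the next ball as its successor. Following successors from a ball gives its *chain*, which ends at $S_0$.

**Definition 1** ([1, Def. 3]). A *ball family* satisfies five conditions.

- *Safety:* $S_i\subseteq\mathcal C_S$ for all $i$.
- *Arrival:* $\varphi(\vartheta_i,S_i)\subseteq S_{p(i)}$ for each flow step.
- *Exposure:* For each flow step, with $\Delta_i=c_{p(i)}-c_i$ and $E_i=\|\Delta_i-\vartheta_if(c_i)\|$,
$$R_{p(i)}^2\ge(1+2\mu_i\vartheta_i)R_i^2+\|\Delta_i\|^2+2R_iE_i, \tag{3}$$
where $\mu_i$ is a constant such that, on a neighborhood of $S_i$,
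$$\langle x-c_i,f(x)-f(c_i)\rangle\le\mu_i\|x-c_i\|^2. \tag{4}$$
- *Docks:* Each dock lies in its successor. If the successor is $S_0$, then also $\beta_i\le b_0$ near $S_i$.
- *Horizon:* The durations in each link sum to at most $T$.

The *certified region* is $\mathcal R=S_0\cup\bigcup_iS_i$. The *operating set* $\mathcal O_T(\mathcal R)$ consists of the states $x$ with $\varphi([0,T],x)\subseteq\mathcal C_S$ and $\varphi(T,x)\in\mathcal R$. The safety filter of [1] renders this set invariant.

## III. Lower Bound on the Family Size

Letting $x\to c_i$ in (4) gives $\mu_i\ge\mu(Df(c_i))$. Thus radii must grow along a chain wherever the logarithmic norm is positive. We first show that it is positive on average unless the flow contracts volume. We then show that large balls cannot bypass this infinitesimal obstruction.

### A. Growth Rate of a Metric

Partition $\mathbf P$ according to $(q,v)$, and let $\Gamma=\mathbf P_{vv}^{-1}\mathbf P_{vq}$. We call $\mathbf P$ *admissible* if $\operatorname{tr}\Gamma>0$, and we define

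$$\lambda\triangleq\frac{\mathbf P_{11}}{2\sqrt{\det\mathbf P}}\quad(d=1),\qquad\lambda\triangleq\frac{\operatorname{tr}\Gamma}{d}\quad(d\ge2). \tag{5}$$

For $d=1$, this is $\mu(\mathbf A)$.

**Lemma 1.** *For the system (1), suppose the backup controller is regular.*

*(a) If $\mu(Df(x))\le-\gamma<0$ at some state, then $\mathbf P$ is admissible and $\lambda\ge\gamma$.*

*(b) If $\mathbf P$ is admissible, there are constants $\omega\ge1/n$ and $C$, depending only on $\mathbf P$ and $\Lambda$, such that every trajectory with $|v|\ge V\ge1$ on $[0,\tau]$ satisfies*

$$\int_0^\tau\mu\big(Df(x(t))\big)\,dt\ge\lambda\tau+\omega\log\det D_x\varphi(\tau,x(0))-C\,\frac{1+\tau}V .$$

*Proof.* (a) Let $\mathbf M=\mathbf P_{qq}-\mathbf P_{qv}\Gamma\succ0$. The vector $u=(z,-\Gamma z)$ has $\mathbf Pu=(\mathbf Mz,0)$. Hence, for any controller,

$$\|u\|^2=z^\top\mathbf Mz,\qquad\langle u,Df\,u\rangle=-z^\top\mathbf M\Gamma z. \tag{6}$$

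Summing over an $\mathbf M$-orthonormal basis gives $\operatorname{tr}\Gamma\ge d\gamma$. For $d=1$ we also have $\lambda\ge\Gamma$, because $\mathbf P_{11}\mathbf P_{22}=\det\mathbf P+\mathbf P_{12}^2\ge2\mathbf P_{12}\sqrt{\det\mathbf P}$.

(b) The sum of $\langle u,Df\,u\rangle$ over a $\mathbf P$-orthonormal basis of $\{0\}\times\mathbb R^d$ is $\operatorname{tr}\Gamma+\operatorname{div}f$. For $d\ge2$ this gives $\mu(Df)\ge\lambda+\frac1d\operatorname{div}f$, and Liouville's formula proves the claim with $\omega=1/d$.

For $d=1$, take $u=(u_1,1)$ with $u_1=(\sqrt{\det\mathbf P}-\mathbf P_{12})/\mathbf P_{11}$. Then

$$\mu(Df)\ge\frac{\langle u,Df\,u\rangle}{\|u\|^2}=\lambda+\omega(\operatorname{div}f+u_1\partial_qa),\qquad\omega=\frac12+\frac{\mathbf P_{12}}{2\sqrt{\det\mathbf P}}.$$

Along the trajectory, $\dot a=v\,\partial_qa+a\,\partial_va$. Integration by parts gives

$$\int_0^\tau\partial_qa\,dt=\Big[\frac av\Big]_0^\tau+\int_0^\tau\Big(\frac{a^2}{v^2}-\frac{a\,\partial_va}v\Big)dt,$$

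whose magnitude is at most $C(1+\tau)/V$. Liouville's formula again proves the claim. ∎

By (a), every Lyapunov matrix of the linearized backup loop is admissible. This is the choice of $\mathbf P$ made in [1].

### B. Chains and Holes

Definition 1 allows long steps and centers that do not lie on a trajectory. Moreover, (4) only compares points with the center. A ball that contains a trajectory therefore need not reflect the Jacobian along it. The next two lemmas address this.

The matrix $\mathbf A$ is nilpotent and nonzero, so it is not skew-adjoint. Since it is traceless, $\mu(\mathbf A)>0$. Set

$$b=\max_{|z|\le1}\|(0,z)\|,\qquad\bar R=\max\{R_0,\,2b/\mu(\mathbf A)\}.$$

A state is *fast* if $\|f(x)\|\ge b+8(\Lambda+2)\bar R$. No state of $S_0$ is fast.

Let $\sigma_i=0$ if $S_i\subseteq S_{p(i)}$, and $\sigma_i=\vartheta_i$ otherwise. A chain $i_0,i_1,\dots$ has the *clock* $t_j=\sigma_{i_0}+\dots+\sigma_{i_{j-1}}$, and $\varphi(t_j,S_{i_0})\subseteq S_{i_j}$.

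**Lemma 2.** *For a regular backup controller, every ball family has the following properties.*

*(a) All radii are at most $\bar R$.*

*(b) A trajectory starting in $S_i$ stays in the union of the sets on the chain of $S_i$.*

*(c) If $x\in S_i$ is fast and $\sigma_i>0$, then $\sigma_i\le4(R_i+R_{p(i)})/\|f(x)\|\le1/2$.*

*(d) If $S_j$ is on the chain of $S_i$, and $x\in S_i$ and $y\in S_j$ are fast, then $R_j\ge R_i\|f(y)\|/(3\|f(x)\|)$.*

*Proof.* Given in Appendix A. ∎

Suppose some trajectory from $S_{i_0}$ is fast on $[0,t]$. By (c), the last index $J$ with $t_J\le t$ belongs to a stored ball and satisfies $t-t_J<1/2$. Together with (a), this gives

$$\operatorname{diam}\varphi(t,S_{i_0})\le2\bar Re^{\Lambda/2}. \tag{7}$$

On the other hand, states with very different velocities drift apart under every controller. This limits what large balls can cover.

**Lemma 3.** *Suppose the backup controller is regular. For every $r>0$ there are $K,\eta,V_1>0$, depending only on $r,\mathbf P,\Lambda,R_0$, with the following property. For every ball family and every $y^*=(q^*,v^*)$ with $|v^*|\ge V_1$, some ball of radius $\eta$ inside $B(y^*,K)$ meets no stored ball of radius at least $r$.*

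*Proof.* Given in Appendix B. ∎

### C. The Exponential Bound

For a box $D_L$ with center velocity $v_0$, define the *horizon deficit* by $\ell=L-T$ if $|v_0|\ge L-T$, and by $\ell=(L-T)/2$ otherwise.

**Theorem 1.** *For the system (1), suppose the backup controller is regular and $\mathbf P$ is admissible. Then, for every $\varepsilon>0$ there is $\ell_0$ such that, if $\ell\ge\ell_0$, every ball family with $D_L\subseteq\mathcal O_T(\mathcal R)$ has*

$$N\ge\exp\big(((n+1)\lambda-\varepsilon)\,\ell\big).$$

*The threshold $\ell_0$ depends only on $\varepsilon$, $\mathbf P$, $\Lambda$, $R_0$ and a modulus of continuity of $Df$.*

*Proof.* Given in Appendix C. ∎

A family of $N$ balls thus certifies only boxes with $L\le T+O(1+\log N)$. This holds for every safe set and every append rule, online or offline. The controller may even be tuned to the box and the horizon, provided its regularity bounds stay fixed.

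Admissibility excludes little. If $\operatorname{tr}\Gamma\le0$ and $\mathbf M\Gamma$ is not skew-symmetric, then (6) gives $\mu(Df)\ge\lambda'>0$ everywhere. Inequality (11) of Appendix C then yields $N\ge e^{(2\lambda'-\varepsilon)\ell}$ for large $\ell$. For $d=1$ and $\mathbf P_{12}=0$, the proof of Theorem 1 applies unchanged. We claim nothing when $d\ge2$ and $\mathbf M\Gamma$ is skew-symmetric.

## IV. Tightness for the Double Integrator

Our upper bounds use the construction of [1, Thm. 2], with its constant growth rate replaced by a rate that varies along the trajectory.

**Lemma 4.** *Suppose $T\ge1$, $\|Df\|\le\Lambda$, and $Df$ is $\Lambda'$-Lipschitz with $\Lambda'\ge1$. Let $\xi$ be a trajectory on $[0,h]$, where $h$ is a positive integer. Suppose $\|\dot\xi\|\le V$ with $V\ge1$, and $\int_0^h\mu^+(Df(\xi))\,dt\le m$. Let $0<\rho\le1/(4\Lambda'h)$ and $r=\rho e^{-m-2}$.*

*Then there are $h$ links, each ending in the first ball of the next, that satisfy the arrival, exposure and horizon conditions and have at most $3\Lambda h^2V^2/r^2$ balls in total. The balls are centered on $\xi$, have radii in $[r,\rho]$ and cover the $r/2$-neighborhood of $\xi([0,h])$. The first is centered at $\xi(0)$, and the last is $B(\xi(h),\rho)$.*

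*Proof.* Given in Appendix D. ∎

**Theorem 2.** *For the double integrator $\ddot q=u$, $|u|\le1$, with $d=1$, suppose $\mathcal C_S=\mathbb R^2$ and $\mathbf P$ is admissible. Then there are a constant $C$ and a ball $S_0$ such that, for every $L\ge C$, some backup controller and some box $D_L$ with $v_0=2L$ have the following properties. The controller is smooth, its first and second derivatives are bounded by $C$, and $S_0$ is a base set for it. For every $T\in[1,L]$, some ball family with $D_L\subseteq\mathcal O_T(\mathcal R)$ has*

$$N\le L^Ce^{3\lambda(L-T)}.$$

*Proof.* Given in Appendix E. ∎

Here $n+1=3$ and $\ell=L-T$, so Theorems 1 and 2 match. Minimize $N$ for these boxes over all ball families and all controllers with these derivative bounds and this base set. As $(L-T)/\log L\to\infty$, the minimum satisfies

$$\log N_{\min}=\Big(\frac{3\,\mathbf P_{11}}{2\sqrt{\det\mathbf P}}+o(1)\Big)(L-T). \tag{8}$$

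## V. Docking into Unions

The lower bound depends on each dock lying in a single successor, which passes the accumulated growth of the radius on to the next link. We now remove this requirement.

**Definition 2.** A *covered family* satisfies Definition 1 with the docks condition replaced by the following one: each dock lies in the union of the interiors of $S_0$ and of the balls of older links.

The guarantees of [1] persist. By the proof of Lemma 2(b), a trajectory stays in a link until it meets the dock. Induction on the age of the links shows that $\mathcal R$ is forward invariant and that all its states reach $S_0$.

The safety filter also needs no change. Let $\beta=\max\{b_0,\beta_1,\dots,\beta_N\}$. The proof of [1, Thm. 3] uses only two facts about the family:

- $\mathcal R$ is a compact subset of $\mathcal C_S$.
- There are $\varepsilon',\lambda'>0$ such that, wherever $-\varepsilon'<\beta<\varepsilon_0$, some function attaining the maximum has derivative at least $-\lambda'|\beta|$ along $f$.

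The first is immediate. For the second, $\beta$ is positive on each dock, so by compactness no dock attains the maximum where $|\beta|$ is small. There, the computation in [1, Lemma 3] for the base set and the flow steps applies. On the compact set where $\beta$ is at least a given positive constant, it suffices to enlarge $\lambda'$.

The size of a covered family can be bounded by the actual sensitivity of the flow, with no reference to the integrated logarithmic norm.

**Theorem 3.** *For the system (1), suppose $T\ge1$ and $Df$ is bounded and Lipschitz. Let $X$ be compact, let $H$ be a positive integer, and let $\Omega$ be the closed $1/H$-neighborhood of $\varphi([0,H],X)$. Suppose that*

- *$\Omega\subseteq\mathcal C_S\cap B(0,H)$,*
- *$\|D_x\varphi\|\le H$ on $[0,H]\times\Omega$, and*
- *the $1/H$-neighborhood of $\varphi(H,X)$ lies in $S_0$.*

*Then some covered family with $N\le CH^{4n+9}$ has $X\subseteq\mathcal R\subseteq\mathcal O_T(\mathcal R)$. The constant $C$ depends only on $\mathbf P$ and the two bounds on $Df$.*

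*Proof.* Given in Appendix F. ∎

**Corollary 1.** *For the controllers and boxes of Theorem 2 and any fixed $T\ge1$, the smallest ball family with $D_L\subseteq\mathcal O_T(\mathcal R)$ has $e^{(3\lambda+o(1))L}$ balls. A covered family achieves this inclusion with $L^{O(1)}$ balls.*

*Proof.* Given in Appendix G. ∎

## VI. Planar Quadrotor Example

The planar quadrotor of [1] has the configuration $q=(y,z,\theta)$, and its thrust and moment limits bound all three accelerations. After scaling, it has the form (1) with $n=6$ under any backup controller.

In [1], $\mathbf P$ is proportional to $\mathbf W^{-1}$, where $J\mathbf W+\mathbf WJ^\top+\nu\mathbf W\preceq0$ for the Jacobian $J$ at hover. Hence $\mu(J)\le-\nu/2$, and Lemma 1(a) gives $\lambda\ge\nu/2$. For every regular backup controller with $\mathbf P$ chosen in this way, Theorem 1 gives $N\ge e^{(7\nu/2-\varepsilon)\ell}$ for large $\ell$. Faster certified contraction at hover therefore raises this lower bound.

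For a sense of scale, consider a double integrator with the backup gains $(0.16,0.8)$ of [1]. The matrix with $\mathbf P_{11}=0.32$, $\mathbf P_{12}=0.4$ and $\mathbf P_{22}=1$ is a Lyapunov matrix for these gains. Its rate in (8) is $1.2\ \mathrm s^{-1}$, a factor of about $400$ for every $5$ s of horizon. Our bounds are asymptotic and do not predict the $6229$ balls of the simulation in [1].

## VII. Conclusion

For second-order systems with bounded acceleration, regular backup controllers and Lyapunov metrics, the size of a ball family that certifies a box is exponential in the horizon deficit. We matched the exponent on fast-moving boxes for the double integrator and showed that docking into unions removes the exponential there. The exact exponent remains open for $d\ge2$ and for slowly moving boxes, as does the question of whether regularity is needed.

## Appendix

### A. Proof of Lemma 2

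(a) Apply (4) at $c_i+R_iu$, where $u$ is a unit vector attaining $\mu(\mathbf A)$. This gives $\mu_i\ge\mu(\mathbf A)-2b/R_i$. If $R_i>\bar R$, then $\mu_i>0$, and (3) gives $R_{p(i)}\ge R_i$. Radii do not decrease at docks either. The last dock of the chain would then have radius above $R_0$, although it lies in $S_0$.

(b) We follow the computation in [1, Lemma 3]. Let $i$ be a flow step, $x\in\partial S_i\setminus S_{p(i)}$ and $e=x-c_i$. From $\|e-\Delta_i\|>R_{p(i)}$ and (3), we obtain $\langle e,\Delta_i\rangle<-\mu_i\vartheta_iR_i^2-R_iE_i$. By (4),

$$\vartheta_i\langle e,f(x)\rangle\le\mu_i\vartheta_iR_i^2+R_iE_i+\langle e,\Delta_i\rangle<0 .$$

So a trajectory cannot leave $S_i$ before it meets $S_{p(i)}$. Induction along the chain and the invariance of $S_0$ prove (b).

(c) Let $g=\|f(c_i)\|-\Lambda R_i$, so that $g\ge\|f(x)\|-2\Lambda\bar R\ge\|f(x)\|/2$. Substituting $\mu_i\ge-\Lambda$ and $E_i\ge\vartheta_i\|f(c_i)\|-\|\Delta_i\|$ into (3) gives

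$$R_{p(i)}^2\ge(\|\Delta_i\|-R_i)^2+2R_i\vartheta_ig .$$

In particular, $\|\Delta_i\|\le R_i+R_{p(i)}$. Since $S_i\not\subseteq S_{p(i)}$, we also have $R_{p(i)}<R_i+\|\Delta_i\|$, and the same inequality yields $\vartheta_ig<2\|\Delta_i\|$. This proves the first bound. The second follows from (a).

(d) On $S_i$, the field $f$ differs from $f(x)$ by at most $2\Lambda\bar R\le\|f(x)\|/4$. Hence $S_i$ contains the trajectory arc of duration $s=R_i/\|f(x)\|$ that passes through $c_i$ at its middle time. A flow map sends $S_i$ into $S_j$, so $S_j$ also contains an arc of duration $s$. On $S_j$, the field differs from $f(y)$ by at most $\|f(y)\|/4$. The endpoints of this arc are therefore at least $\frac34s\|f(y)\|$ apart, and this distance is at most $2R_j$. ∎

### B. Proof of Lemma 3

Here $C$ depends only on $\mathbf P,\Lambda,R_0$. Let $s\ge1$ and $\eta=e^{-\Lambda s}$. Let $I$ be the segment from $y^*$ to $y^*+(0,2sz)$, where $|z|=1$. Since $|a|\le1$, the positions reached from its two endpoints at time $s$ differ by at least $2s^2-s^2=s^2$.

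Enlarge by $\eta$ the radius of each stored ball of radius at least $r$, and suppose that the enlarged balls cover $I$. As $I$ is connected, those that meet $I$ contain a sequence joining its endpoints in which consecutive members intersect. In a shortest such sequence, nonconsecutive members are disjoint. All members lie within $2\bar R+2$ of $I$, so a volume comparison bounds their number by $Cs/r^n$.

Choose $V_1$, depending on $s$, so that all trajectories starting within $2\bar R+2$ of $I$ are fast on $[0,s]$. By (7), the image of each member under $\varphi(s,\cdot)$ has diameter at most $2\bar Re^{\Lambda/2}+2\eta e^{\Lambda s}\le C$. Consecutive images intersect, so $s^2\le Cs/r^n$.

Fix $s$ so large that this inequality fails. Then some $y\in I$ is at distance greater than $\eta$ from every stored ball of radius at least $r$. The ball $B(y,\eta)$ proves the lemma with $K=2sb+1$. ∎

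### C. Proof of Theorem 1

Fix $\delta\in(0,1/2)$. Positive constants $c,C$ may depend on $\delta$, $\mathbf P$, $\Lambda$, $R_0$ and the modulus of continuity. We take $\ell$ large in terms of the same data.

Let $C_P\ge1$, depending only on $\mathbf P$, satisfy $2|v|/C_P\le\|f(q,v)\|\le C_P|v|/2$ whenever $|v|\ge1$. Choose $r_0>0$ so that $Df$ varies by at most $\delta/2$ over distances up to $r_0(1+8C_P^2/\delta)$. Set $r_1=\delta r_0/(3C_P^2)$, and take $K,\eta,V_1$ from Lemma 3 with $r=r_1$.

*Step 1: Trajectories from the box reach a hole.* Let $\tau=(1-\delta)\ell$ and $t^*=T+\tau$. By the definition of $\ell$, there is $v^*$ with $|v^*-v_0|=L-T-\ell$ and $V\triangleq|v^*|\ge\ell$. Put $y^*=(q_0+t^*v^*,v^*)$. Since $L-t^*=|v^*-v_0|+\delta\ell$, every $y=(q,v)\in B(y^*,K)$ satisfies

$$|v-v_0|\le L-t^*,\qquad|q-t^*v-q_0|\le C(1+t^*)\le\delta\ell t^*\le\tfrac12\big(L^2-(t^*)^2\big).$$

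Thus $e^{-\mathbf At^*}y-Z_{t^*}\subseteq D_L$. By (2), the continuous map

$$x\mapsto x+e^{-\mathbf At^*}\big(y-\varphi(t^*,x)\big)$$

sends $D_L$ into itself. Brouwer's theorem gives a fixed point, that is, $x\in D_L$ with $\varphi(t^*,x)=y$.

Let $Q\subseteq B(y^*,K)$ be the ball given by Lemma 3, and let $X=\varphi(-\tau,Q)$. Then $X\subseteq\varphi(T,D_L)\subseteq\mathcal R$. By (2), $X\subseteq e^{-\mathbf A\tau}Q-Z_\tau$, so $\operatorname{vol}X\le C\ell^{3d}$.

On $[0,\tau]$, every trajectory from $X$ has $|v-v^*|\le\tau+C$. Hence it is fast and satisfies

$$\delta V/2\le|v|\le2V,\qquad\delta V/C_P\le\|f\|\le C_PV. \tag{9}$$

*Step 2: Their chains consist of small balls.* Fix $x\in X$, with trajectory $x(t)$. Since $x$ is fast, it lies in a stored ball $S_{i_0}$. Consider the chain of this ball, and let $J$ be the last index with $t_J\le\tau$. Then $t_J>\tau-1/2$, and $x(t_j)\in S_{i_j}$ for $j\le J$.

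Suppose $R_{i_j}>r_0$ for some $j\le J$. By Lemma 2(b), the fast state $x(\tau)$ lies in a stored ball on the chain of $S_{i_j}$. By Lemma 2(d) and (9), that ball has radius at least $r_1$. This contradicts $x(\tau)\in Q$. Hence $R_{i_j}\le r_0$ for all $j\le J$.

*Step 3: Each chain has exponentially many balls.* Define

$$g(t)=\exp\int_t^{t_J}\big(\mu(Df(x(s)))-\delta\big)ds,\qquad W(x)=\exp\int_0^\tau\big(\mu(Df(x(s)))-\delta\big)ds .$$

We claim that, for $j<J$,

$$g(t_{j+1})^2R_{i_{j+1}}^2\ge g(t_j)^2R_{i_j}^2+g(t_{j+1})^2\|c_{i_{j+1}}-c_{i_j}\|^2. \tag{10}$$

Write $i=i_j$. If $\sigma_i=0$, the inclusion of the two balls gives (10).

Otherwise, Lemma 2(c) and (9) give $\sigma_i\le8r_0C_P/(\delta V)$. Thus $\|x(t)-c_i\|\le r_0(1+8C_P^2/\delta)$ on $[t_j,t_{j+1}]$. Let $\bar\mu=\mu(Df(c_i))\le\mu_i$. We have $|\bar\mu|\le\Lambda$ and $\sigma_i\le C/\ell$, and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. By the choice of $r_0$,

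$$1+2\mu_i\sigma_i\ge1+2\bar\mu\sigma_i\ge e^{2\sigma_i(\bar\mu-\delta/2)}\ge g(t_j)^2/g(t_{j+1})^2 .$$

Now (3) gives (10).

Let $k$ be the last index with $t_k\le1$. Then $t_k>1/2$ and $k<J$. We have $g(t_J)R_{i_J}\le r_0$, and $g\ge cW(x)$ on $[0,1]$. Summing (10) therefore yields

$$R_{i_j}\le\frac C{W(x)}\quad(j\le k),\qquad\sum_{j<k}\|c_{i_{j+1}}-c_{i_j}\|^2\le\frac C{W(x)^2}.$$

By (9) and $|a|\le1$,

$$\sum_{j<k}\|c_{i_{j+1}}-c_{i_j}\|\ge\|x(t_k)-x\|-2r_0\ge cV.$$

The indices on a chain are distinct, so the Cauchy–Schwarz inequality gives

$$N\ge k\ge cV^2W(x)^2. \tag{11}$$

Admissibility of $\mathbf P$ has not been used so far.

*Step 4: Few trajectories share a ball.* Let $X_i$ be the compact set of those $x\in X$ whose trajectory meets $S_i$ during $[0,1]$. Sample this interval with spacing $R_i/(C_PV)$. By (9), each such trajectory lies in $B(c_i,2R_i)$ at one of at most $CV/R_i$ sample times. Over a time of at most $1$, the flow changes volume by a factor of at most $e^{n\Lambda}$. Hence $\operatorname{vol}X_i\le CVR_i^{n-1}$.

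By Step 3, each $x\in X$ belongs to at least $cV^2W(x)^2$ sets $X_i$ with $R_i\le C/W(x)$. Therefore

$$CVN\ge\sum_iR_i^{1-n}\operatorname{vol}X_i\ge cV^2\int_XW(x)^{n+1}dx. \tag{12}$$

*Step 5: Averaging.* Let $\mathcal J(x)=\det D_x\varphi(\tau,x)$, so that $\int_X\mathcal J=\operatorname{vol}Q\ge c$. Lemma 1(b), (9) and $V\ge\ell$ give $W\ge ce^{(\lambda-\delta)\tau}\mathcal J^\omega$ on $X$. Since $\alpha=(n+1)\omega>1$, Jensen's inequality gives

$$\int_X\mathcal J^\alpha\ge(\operatorname{vol}Q)^\alpha(\operatorname{vol}X)^{1-\alpha}\ge c\,\ell^{-3d(\alpha-1)} .$$

Combining this with (12), we obtain

$$N\ge c\,\ell^{-3d(\alpha-1)}\exp\big((n+1)(\lambda-\delta)(1-\delta)\ell\big).$$

Choosing $\delta$ small in terms of $\varepsilon$ and $\mathbf P$, and then $\ell_0$ large, completes the proof. ∎

### D. Proof of Lemma 4

Let

$$g(t)=\mu^+(Df(\xi(t))),\qquad R(t)=\rho\exp\Big(-\int_t^h(g+2/h)\Big),\qquad\vartheta=1/\lceil\Lambda hV^2/r^2\rceil .$$

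Place the balls $B(\xi(t),R(t))$ at the multiples of $\vartheta$, forming one link for each unit interval. There are $h(1+1/\vartheta)\le3\Lambda h^2V^2/r^2$ balls. Since $r\le R(t)\le\rho$ and $V\vartheta\le r/2$, they cover the $r/2$-neighborhood of $\xi([0,h])$.

For the flow step $i$ at time $t$, put $\mu_i=1/h+\min_{[t,t+\vartheta]}g$. Every point of $B(c_i,3\rho)$ is within $4\rho$ of every point of $\xi([t,t+\vartheta])$. Hence $\mu(Df)\le\mu_i$ on this convex set, and $\mu_i$ is a one-sided Lipschitz constant there. This gives (4).

Moreover, $R_{p(i)}\ge e^{(\mu_i+1/h)\vartheta}R_i$. For $s\le\vartheta$, a trajectory from $S_i$ stays within $e^{\mu_is}R_i\le\rho$ of $\xi(t+s)$, and hence inside $B(c_i,3\rho)$. This gives arrival.

Finally, $\|\Delta_i\|\le V\vartheta$ and $E_i\le\Lambda V\vartheta^2/2$. Therefore

$$R_{p(i)}^2-(1+2\mu_i\vartheta)R_i^2\ge2\vartheta r^2/h\ge2\Lambda V^2\vartheta^2\ge\|\Delta_i\|^2+2R_iE_i,$$

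which is (3). ∎

### E. Proof of Theorem 2

Constants are independent of $L$ and $T$, and $L$ is large. The controller first brings all velocities close to $2L$ using the full input, and then follows a slowly decreasing speed profile to the origin.

*Controller.* Let $\operatorname{sat}$ be smooth, odd and nondecreasing, with $\operatorname{sat}z=z$ for $|z|\le1/2$ and $\operatorname{sat}z=1$ for $z\ge2$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. With $\kappa=\mathbf P_{11}/\mathbf P_{12}$ and a small constant $k>0$, set

$$w(q)=-\operatorname{sat}(kq)+(2L-1)\chi\Big(-\frac{kq+2}{L^2}\Big),\qquad z=\kappa(v-w(q)),\qquad u=-\operatorname{sat}z .$$

The first and second derivatives of $u$ are bounded uniformly in $L$. The profile $w$ is nonincreasing and equals $2L$ for $q\le q_1\triangleq-(L^2+2)/k$. It satisfies $|w'|(|w|+1)\le Ck$, with $C$ independent of $k$. We take $q_0=q_1-20L^2$.

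*Base set.* Let $J_0(q,v)=(v,-\kappa v)$. By the choice of $\kappa$, we have $\langle x,J_0x\rangle=-\kappa v^2\det\mathbf P/\mathbf P_{11}$, so $\mu(J_0)=0$. Near the origin the loop is linear, and

$$\langle x,f(x)\rangle=\langle x,J_0x\rangle-\kappa kq(\mathbf P_{12}q+\mathbf P_{22}v).$$

Since $\mathbf P_{12}>0$, this form is negative definite for small $k$. A sufficiently small ball $S_0=B(0,R_0)$, with its ball function as $b_0$, is then a base set, and $\mu(Df)<0$ on it.

*Motion along the profile.* Let $z_0=\min\{1,\kappa\}/2$. Where $|z|\le z_0$, we have $|v-w|\le1/2$ and $\dot z=-\kappa(z+w'v)$, with $|w'v|<z_0/2$ for small $k$. Also, $v<0$ there if $q\ge2/k$. Hence the sets

$$\Sigma=\{|z|\le z_0,\ q\le3/k\},\qquad\Sigma'=\{|z|\le z_0/2,\ q\le2/k\}$$

are forward invariant. On $\Sigma$, we have $\mu(Df)\le\mu(J_0)+C|w'|=C|w'|$.

While a trajectory in $\Sigma$ has $q\le-2/k$, its velocity satisfies $v\ge w/2\ge1/2$. This phase lasts at most $2|q(0)|$, and during it

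$$\int|w'|\,dt\le2\int\frac{|w'|}{w}\,dq\le2\log(2L).$$

The set $\Sigma\cap\{q\ge-2/k\}$ is compact and forward invariant, and the loop on it does not depend on $L$. There, $v^2/2+\kappa\int_0^q\operatorname{sat}(ks)\,ds$ has derivative $-\kappa v^2$. By LaSalle's principle and compactness, all its trajectories enter the invariant ball $B(0,R_0/2)$ within a bounded time. Thus

$$\int_0^\infty\mu^+(Df)\,dt\le C\log L\quad\text{along every trajectory from }\Sigma. \tag{13}$$

*Saturated motion.* For $s\le L+2$, let $Y_s=\{|q-q_0|\le5L^2,\ |v-2L|\le s\}$. To the left of $q_1$, the quantity $|v-2L|$ never increases. It decreases at unit rate while $|z|\ge2$, and there $Df=\mathbf A$ and $\mu(Df)=\lambda$. After this phase, the trajectory enters $\Sigma'$ within a bounded time.

A trajectory from $Y_s$ thus enters $\Sigma'$ by time $s+C$, having moved by at most $8L^2$, and so before it reaches $q_1$. Consequently, it has $\|f\|\le CL$, it lies in $B(0,R_0/2)$ from an integer time $h\le CL^2$ onward, and

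$$\int_0^\infty\mu^+(Df)\,dt\le\lambda s+C\log L. \tag{14}$$

*The family.* Let $s=\max\{L-T,2/\kappa\}$. Every point of $\varphi(T,D_L)$ has $|v-2L|\le s$ and $|q-q_0|\le4L^2$. Within one time unit, its backward trajectory meets a point of $Y_{s+1}$ with integer $q$.

Take $\rho=\min\{R_0/2,1/(4\Lambda'h)\}$ in Lemma 4, and let $m$ be the bound (14) for $Y_{s+2}$. Then $r\ge L^{-C}e^{-\lambda(L-T)}$. On the lines with integer $q$, choose at most $CL^3/r$ seeds in $Y_{s+2}$, so that each point of these lines in $Y_{s+1}$ is within $e^{-\Lambda}r/2$ of a seed. The $r/2$-neighborhoods of the seed trajectories cover $\varphi(T,D_L)$.

Apply Lemma 4 to each seed trajectory, and append its links in order of decreasing time. The last dock lies in $S_0$. It satisfies $\beta_i\le b_0$, since the ball function of a ball is everywhere at most that of any ball containing it [1, Lemma 2]. The result is a ball family with $D_L\subseteq\mathcal O_T(\mathcal R)$ and at most $L^Cr^{-3}$ balls, which gives the stated bound. ∎

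### F. Proof of Theorem 3

Let $\eta=1/(8\Lambda'H^3)$ and $r=\eta e^{-\Lambda-2}$. Choose a set $Y\subseteq\Omega$ of at most $C(H/r)^n\le CH^{4n}$ points such that every point of $\Omega$ is within $r/2$ of $Y$. Let $Y^0$ consist of the points of $Y$ within $2\eta$ of $X$. Let $Y^{j+1}$ consist of those within $2\eta$ of $\varphi(1,Y^j)$.

For $j<H$, any $y_j\in Y^j$ ends a sequence $y_0,\dots,y_j$ with $\|y_i-z_i\|\le2\eta$, where $z_0\in X$ and $z_i=\varphi(1,y_{i-1})$ for $i\ge1$. We claim that, for $s\in[0,1]$,

$$\|\varphi(s,y_j)-\varphi(j+s,z_0)\|\le2(j+1)H\eta\le1/(4H). \tag{15}$$

By induction on $j$, each segment $[z_i,y_i]$ with $i\le j$ lies within $1/H$ of $\varphi(i,z_0)$, and hence in $\Omega$. The difference in (15) is the sum over $i\le j$ of $\varphi(j+s-i,y_i)-\varphi(j+s-i,z_i)$. Each term has norm at most $2H\eta$, which proves (15).

For $j=H-1,\dots,0$, in this order, and for each $y\in Y^j$, append the link of Lemma 4 along $\varphi([0,1],y)$, with $h=1$, $m=\Lambda$ and $\rho=\eta$. By (15), its balls lie in $\Omega\subseteq\mathcal C_S$, where $\|f\|\le CH$. It therefore has at most $CH^8$ balls.

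If $j=H-1$, its dock lies in $\operatorname{int}S_0$. Otherwise, each point of the dock $B(\varphi(1,y),\eta)$ is within $r/2$ of a point of $Y$, and that point belongs to $Y^{j+1}$. So each point of the dock is interior to the first ball of an older link. In the same way, the links for $Y^0$ cover $X$. The total number of balls is at most $H\cdot CH^{4n}\cdot CH^8$. Since $\mathcal R$ is safe and forward invariant, $\mathcal R\subseteq\mathcal O_T(\mathcal R)$. ∎

### G. Proof of Corollary 1

Theorems 1 and 2 give the first claim. For the second, we use the notation of Appendix E. Trajectories from $D_L$ remain in $Y_L\cap\{|q-q_0|\le4L^2\}$ until they enter $\Sigma'$. A neighborhood of these trajectories of small constant width therefore lies in $Y_{L+1}\cup\Sigma$, and also in $B(0,CL^2)$.

A trajectory from $Y_{L+1}\cup\Sigma$ has at most three phases:

- The saturated phase has sensitivity $e^{\mathbf At}$ with $t\le L+1$, of norm at most $CL$.
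- The transition into $\Sigma$ has bounded duration, and hence bounded sensitivity.
- The motion in $\Sigma$ has sensitivity at most $\exp\int\mu^+(Df)\,dt\le L^C$, by (13).

Hence $\|D_x\varphi(t,x)\|\le L^C$ on this neighborhood for all $t\ge0$. Moreover, $\varphi(t,D_L)\subseteq B(0,R_0/2)$ for $t\ge CL^2$. Theorem 3 therefore applies with $X=D_L$ and $H=L^{O(1)}$. ∎
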